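# A SHORT PROOF THAT QUASINORMALITY IMPLIES AN ERROR BOUND IN SECOND-ORDER CONE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Santos and Silveira showed that a feasible point of a second-order cone program with continuously differentiable data admits a local error bound if it is quasinormal or satisfies relaxed quasinormality. We give a shorter, self-contained proof. It uses no spectral decomposition, no explicit formula for the projection onto the Lorentz cone, and no differentiability of the distance function. One inequality for the projection residual gives the error bound after a single unconstrained minimization. The same inequality bounds the multipliers of a safeguarded augmented Lagrangian method along primal subsequences converging to such a point. Exact penalization at local minimizers of a locally Lipschitz objective follows as usual. We also prove that, at a feasible point, the error bound implies relaxed quasinormality, so the two are equivalent.

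**Key words.** Nonlinear second-order cone programming, quasinormality, error bound, Polyak–Łojasiewicz inequality, augmented Lagrangian

**MSC codes.** 90C30, 90C46, 65K05

## 1. Introduction.

A local error bound controls the distance to the feasible set by the size of the constraint violation. In nonlinear programming, one weak sufficient condition is the quasinormality of Hestenes [7]. Minchenko and Tarakanov [11] proved that it yields an error bound, and Bertsekas and Ozdaglar [4] studied it in connection with multipliers and exact penalties. A relaxed form appears in [2], and a semidefinite version in [13].

Santos and Silveira [14] defined quasinormality and relaxed quasinormality for nonlinear second-order cone programming (NSOCP). We take as their main theorem the local error bound for continuously differentiable constraints at a feasible point satisfying either condition [14, Theorems 5.2 and 6.16]. We reprove it under the same hypotheses, together with the accompanying results on exact penalization and dual boundedness. The comparisons with other constraint qualifications made in [14] are not revisited.

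The proof in [14] has a geometric part and a variational part. The first computes the projection onto the Lorentz cone in three spectral cases. The second minimizes a quadratic perturbation of the infeasibility over a sequence of shrinking balls, tunes a weight to keep the minimizers off the boundaries, and differentiates the distance to the cone.

Here the geometric part is reduced to the observation that the slices of the cone are balls, and projection onto a ball is radial. The variational part is one unconstrained minimization, in which only a Euclidean norm is differentiated. A single compactness argument connects the two parts and serves for every result. In the algorithmic analysis, feasibility and complementarity come from the same limit, so stationarity of the infeasibility measure need not be studied separately.

The individual tools are known. Our intermediate inequality is a conic form of the Polyak–Łojasiewicz condition of Andreani, Haeser, Prado, and Secchin [1]. For nonlinear programs with locally Lipschitz constraint derivatives, they show that it is equivalent to the error bound and to relaxed quasinormality. Its use for bounding multipliers is due to them; see also Kanzow and Krüger [10]. Error bounds from lower bounds on slopes are classical [9, 15, 3], and are usually obtained from Ekeland's principle [6]. We instead add a norm and minimize, as in Hiriart-Urruty's finite-dimensional proof of that principle [8]. Normalizing the projection residuals, and the rescaling that handles the relaxed condition, are taken from [14]. None of these results is assumed below. The contribution is the shorter argument, together with the converse for second-order cones.

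Section 2 states the problem and the facts about projections that we need. Section 3 recalls the two conditions and derives the residual inequality. Section 4 contains the error bound, exact penalization, and the converse. Section 5 treats the augmented Lagrangian method.

***Notation.*** Norms of vectors are Euclidean, and norms of matrices are the induced ones. We write $\operatorname{int}C$ and $\operatorname{bd}C$ for the interior and boundary of a set $C$, and $\Pi_C$ for the projection onto $C$ when it is nonempty, closed, and convex.

## 2. Preliminaries and the NSOCP problem.

Let $\mathbb L^m:=\{(y_0,\widehat y)\in\mathbb R\times\mathbb R^{m-1}:\|\widehat y\|\le y_0\}$, with $\mathbb L^1=\mathbb R_+$. Put $\operatorname{bd}^+\mathbb L^m:=\operatorname{bd}\mathbb L^m\setminus\{0\}$, which is empty for $m=1$. For $m\ge2$, the definition of quasinormality involves the vectors

$$u_\pm(y):=\tfrac12\big(1,\pm\widehat y/\|\widehat y\|\big),$$

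where any unit vector may replace $\widehat y/\|\widehat y\|$ if $\widehat y=0$. On the set where $\widehat y\ne0$, they are continuous and invariant under positive scaling.

LEMMA 2.1. *Let $y\in\mathbb R^m$ and $a:=\Pi_{\mathbb L^m}(-y)$.*

*(a) If $a\in\operatorname{int}\mathbb L^m$, then $y=-a$.*

*(b) If $\widehat a\ne0$, then $\widehat y\neq0$ and $u_-(y)=u_+(a)$.*

*Proof.* (a) Otherwise a small step from $a$ toward $-y$ would stay in the cone and reduce the distance.

(b) Keeping the first coordinate $a_0$ fixed shows that $\widehat a$ is the point nearest to $-\widehat y$ in the ball of radius $a_0$ about the origin. Thus $\widehat a=-\theta\widehat y$ for some $\theta\ge0$, and $\widehat a\ne0$ forces $\theta>0$ and $\widehat y\ne0$. ∎

The problem under study is

$$\text{(NSOCP)}\qquad \min f(x)\quad\text{s.t.}\quad G(x)\in\mathbb L:=\mathbb L_1\times\dots\times\mathbb L_p,$$

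where $\mathbb L_j:=\mathbb L^{m_j}$, and $f$ and $G=(G_1,\dots,G_p)$ are continuously differentiable on $\mathbb R^n$. Its feasible set $\Omega$ is closed. A Karush–Kuhn–Tucker (KKT) multiplier at $\bar x\in\Omega$ is a vector $\mu\in\mathbb L$ with $\nabla f(\bar x)=DG(\bar x)^T\mu$ and $\langle\mu,G(\bar x)\rangle=0$.

The projection $\Pi:=\Pi_{\mathbb L}$ acts block by block and is nonexpansive and positively homogeneous. Since each $\mathbb L_j$ is self-dual, Moreau's decomposition [12] reads

$$y=\Pi(y)-\Pi(-y),\qquad\langle\Pi(y),\Pi(-y)\rangle=0,\tag{2.1}$$

and it also holds in each block. Define

$$q(x):=\Pi(-G(x)),\qquad d_j(x):=\|q_j(x)\|,\qquad\psi(x):=\|q(x)\|,\qquad\varphi(x):=\sum_{j=1}^p d_j(x).$$

By (2.1), $G(x)+q(x)=\Pi(G(x))$. Hence $d_j(x)=\operatorname{dist}(G_j(x),\mathbb L_j)$ and $\psi(x)=\operatorname{dist}(G(x),\mathbb L)\le\varphi(x)$.

## 3. Quasinormality and the residual inequality.

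For $\mu\in\mathbb L$, let $J_I$, $J_B$, and $J_Z$ be the sets of indices $j$ with $\mu_j\in\operatorname{int}\mathbb L_j$, $\mu_j\in\operatorname{bd}^+\mathbb L_j$, and $\mu_j=0$, respectively. Put $b_j(x):=\operatorname{dist}(q_j(x),\operatorname{bd}\mathbb L_j)$. The following are Definitions 3.1 and 6.6 of [14].

DEFINITION 3.1. *A point $\bar x$ satisfies* quasinormality *(QN) if no $\mu\in\mathbb L\setminus\{0\}$ with $DG(\bar x)^T\mu=0$ admits a sequence $x^k\to\bar x$ such that:*

*(Q1) for $j\in J_I$, $G_j(x^k)\in\operatorname{int}(-\mathbb L_j)$ for large $k$;*

*(Q2) for $j\in J_B$, $G_j(x^k)\notin\mathbb L_j$ for large $k$, and $u_-(G_j(x^k))\to u_+(\mu_j)$ for some admissible choice of these vectors.*

DEFINITION 3.2. *A point $\bar x$ satisfies* relaxed quasinormality *(RQN) if no $\mu\in\mathbb L\setminus\{0\}$ with $DG(\bar x)^T\mu=0$ admits a sequence $x^k\to\bar x$ such that:*

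*(R1) for $j\in J_I$, $b_j(x^k)>0$ for large $k$;*

*(R2) for $j\in J_B$, $d_j(x^k)>0$ for large $k$, and $q_j(x^k)/d_j(x^k)\to\mu_j/\|\mu_j\|$;*

*(R3) $d_j(x^k)=o(w_k)$ for $j\in J_Z$ and $b_j(x^k)=o(w_k)$ for $j\in J_B$, where $w_k$ is the least of the numbers $b_j(x^k)$, $j\in J_I$, and $d_j(x^k)$, $j\in J_B$.*

We allow any $\bar x\in\mathbb R^n$ in both definitions and assume feasibility explicitly when it is needed. In [14], RQN at a possibly infeasible point is called extended relaxed quasinormality.

PROPOSITION 3.3. *If $\bar x$ satisfies QN or RQN, then there are $M,\delta>0$ such that*

$$\psi(x)<M\,\|DG(x)^Tq(x)\|\qquad\text{for all }x\notin\Omega\text{ with }\|x-\bar x\|\le2\delta.\tag{3.1}$$

*Proof.* Otherwise there are infeasible points $x^k\to\bar x$ with $DG(x^k)^Tq(x^k)/\psi(x^k)\to0$. Put $t_k:=1/\psi(x^k)$. Along a subsequence, the unit vectors $t_kq(x^k)$ converge to some $\mu\in\mathbb L\setminus\{0\}$, and $DG(\bar x)^T\mu=0$. We show that $\mu$ and $\{x^k\}$ violate both definitions. Throughout, $k$ is large.

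If $j\in J_I$, then $q_j(x^k)\in\operatorname{int}\mathbb L_j$, and Lemma 2.1(a) gives (Q1). If $j\in J_B$, then $\widehat{q_j(x^k)}\ne0$. So $G_j(x^k)\notin\mathbb L_j$, and Lemma 2.1(b) gives $u_-(G_j(x^k))=u_+(t_kq_j(x^k))\to u_+(\mu_j)$. This is (Q2), and QN fails.

Next, $t_kd_j(x^k)\to\|\mu_j\|$ and $t_kb_j(x^k)\to\operatorname{dist}(\mu_j,\operatorname{bd}\mathbb L_j)$ for every $j$. This gives (R1) and (R2), and shows that $t_kw_k$ has a positive limit. The quantities required to be $o(w_k)$ in (R3) tend to zero after multiplication by $t_k$. Thus (R3) holds, and RQN fails. ∎

## 4. Local error bound and exact penalization.

### 4.1. Local error bound.

THEOREM 4.1. *Let $\bar x\in\Omega$ satisfy QN or RQN, and let $M,\delta$ be as in* (3.1). *Then*

$$\operatorname{dist}(x,\Omega)\le M\psi(x)\le M\sum_{j=1}^p\operatorname{dist}(G_j(x),\mathbb L_j)\qquad\text{whenever }\|x-\bar x\|\le\delta.$$

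*Proof.* Suppose that $\|x-\bar x\|\le\delta$ and $M\psi(x)<\operatorname{dist}(x,\Omega)$. Let $z$ minimize the continuous coercive function $M\psi(\cdot)+\|\cdot-x\|$ over $\mathbb R^n$. Comparing $z$ with $x$ gives

$$\|z-x\|\le M\psi(x)<\operatorname{dist}(x,\Omega)\le\delta,$$

so $z\notin\Omega$ and $\|z-\bar x\|\le2\delta$.

Put $h(\xi):=M\|\Pi(G(z))-G(\xi)\|$. Then $h\ge M\psi$, with equality at $z$. By minimality of $z$ and the triangle inequality,

$$h(\xi)\ge M\psi(\xi)\ge h(z)-\|\xi-z\|\qquad\text{for all }\xi\in\mathbb R^n.$$

Since $\Pi(G(z))-G(z)=q(z)\ne0$, the function $h$ is differentiable at $z$. The last display therefore yields

$$1\ge\|\nabla h(z)\|=M\|DG(z)^Tq(z)\|/\psi(z),$$

contrary to (3.1). ∎

This completes the proof of [14, Theorems 5.2 and 6.16] as far as the error bound is concerned. The constants are those of (3.1), with no loss in $M$.

### 4.2. Exact penalization.

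The penalization statement [14, Theorems 5.3 and 6.16] follows by the standard argument of Clarke [5], which we include for completeness. Here $f$ need not be differentiable.

COROLLARY 4.2. *Let $\bar x\in\Omega$ satisfy QN or RQN, and let $M$ be as in* (3.1). *Suppose that $f$ is $\ell$-Lipschitz near $\bar x$ and has a local minimum over $\Omega$ at $\bar x$. Then $\bar x$ is an unconstrained local minimizer of $f+c\varphi$ for every $c\ge\ell M$. It is a strict one if the constrained minimum is strict and $c>\ell M$.*

*Proof.* For $x$ near $\bar x$, a nearest point $z\in\Omega$ to $x$ satisfies $\|z-\bar x\|\le2\|x-\bar x\|$. So $f(z)\ge f(\bar x)$, and Theorem 4.1 gives

$$f(x)+c\varphi(x)\ge f(z)-\ell\|x-z\|+c\varphi(x)\ge f(\bar x)+(c-\ell M)\varphi(x).$$

If $c>\ell M$, then $f(x)+c\varphi(x)=f(\bar x)$ forces $x\in\Omega$ and $f(x)=f(\bar x)$. For a strict minimum, this means $x=\bar x$. ∎

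### 4.3. The converse.

The next result, which is not used elsewhere, shows that RQN cannot be weakened in Theorem 4.1. It is a second-order cone counterpart of the equivalence in [1], and it requires only continuous differentiability of $G$.

THEOREM 4.3. *For $\bar x\in\Omega$, the following are equivalent:*

*(a) RQN holds at $\bar x$;*

*(b) inequality* (3.1) *holds for some $M,\delta>0$;*

*(c) there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\varphi(x)$ for all $x$ near $\bar x$.*

*Proof.* Proposition 3.3 gives (a)⇒(b), and the proof of Theorem 4.1 gives (b)⇒(c). Assume (c), and suppose that $\mu$ and $\{x^k\}$ violate RQN. For large $k$, set $\mu_j^k:=\|\mu_j\|q_j(x^k)/d_j(x^k)$ if $j\in J_B$, and $\mu_j^k:=\mu_j$ otherwise. Then $\mu^k\in\mathbb L$, and $\mu^k\to\mu$ by (R2).

For $j\in J_B$, (2.1) gives $-\langle\mu_j^k,G_j(x^k)\rangle=\|\mu_j\|d_j(x^k)$.

For $j\in J_I$, (R1) and Lemma 2.1(a) give $G_j(x^k)=-q_j(x^k)$. Choose $r_j>0$ so that the closed ball of radius $r_j$ about $\mu_j$ lies in $\mathbb L_j$. By self-duality, $q_j(x^k)$ has a nonnegative inner product with every point of this ball. Hence $-\langle\mu_j^k,G_j(x^k)\rangle\ge r_jd_j(x^k)$.

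Finally, $b_j\le d_j$ for every $j$, so $w_k\le\sum_{j\notin J_Z}d_j(x^k)$. By (R3), the blocks in $J_Z$ thus contribute $o(\varphi(x^k))$ to $\varphi(x^k)$. Summing over the blocks, we find $c>0$ such that $-\langle\mu^k,G(x^k)\rangle\ge c\varphi(x^k)>0$ for large $k$.

Let $z^k$ be a nearest point of $\Omega$ to $x^k$. Then $z^k\to\bar x$ and $\langle\mu^k,G(z^k)\rangle\ge0$. Since $G$ is continuously differentiable,

$$c\varphi(x^k)\le\langle\mu^k,G(z^k)-G(x^k)\rangle=\langle DG(\bar x)^T\mu^k,z^k-x^k\rangle+o(\|z^k-x^k\|).$$

The right-hand side is $o(\|z^k-x^k\|)$, because $DG(\bar x)^T\mu^k\to0$. This contradicts $\|z^k-x^k\|\le\kappa\varphi(x^k)$. ∎

## 5. Algorithmic consequences.

### 5.1. Boundedness of multipliers.

The following estimate contains the boundedness assertions of [14, Theorems 6.4 and 6.11]. The computation is the conic version of the one in [10, Theorem 3.7].

THEOREM 5.1. *Let $\bar x\in\mathbb R^n$ satisfy QN or RQN, and let $M,\delta$ be as in* (3.1). *If $\|x-\bar x\|\le2\delta$, $\rho>0$, and $\mu=\Pi(\widetilde\mu-\rho G(x))$ for some vector $\widetilde\mu$, then*

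$$\|\mu\|\le M\|DG(x)^T\mu\|+\big(1+M\|DG(x)\|\big)\|\widetilde\mu\|.\tag{5.1}$$

*In particular, suppose that $x^k\to\bar x$, $\rho_k>0$, $\{\widetilde\mu^k\}$ is bounded, and $\mu^k=\Pi(\widetilde\mu^k-\rho_kG(x^k))$ satisfies $\nabla f(x^k)-DG(x^k)^T\mu^k\to0$. Then $\{\mu^k\}$ is bounded.*

*Proof.* Since $\rho q(x)=\Pi(-\rho G(x))$, nonexpansiveness gives $\|\mu-\rho q(x)\|\le\|\widetilde\mu\|$. The non-strict form of (3.1) also holds at feasible points, where $q=0$. Therefore

$$\|\mu\|-\|\widetilde\mu\|\le\rho\psi(x)\le M\|DG(x)^T\rho q(x)\|\le M\|DG(x)^T\mu\|+M\|DG(x)\|\,\|\widetilde\mu\|.$$

Along the given sequences, the right-hand side of (5.1) is bounded. ∎

### 5.2. The augmented Lagrangian method.

Fix $\tau\in(0,1)$, $\gamma>1$, and $\rho_1>0$. The safeguarded method [14, Algorithm 6.1] produces points $x^k$ and a bounded sequence $\widetilde\mu^k\in\mathbb L$ such that

$$\mu^k:=\Pi(\widetilde\mu^k-\rho_kG(x^k))\qquad\text{satisfies}\qquad\nabla f(x^k)-DG(x^k)^T\mu^k\to0.\tag{5.2}$$

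With $v^k:=(\mu^k-\widetilde\mu^k)/\rho_k$, it sets $\rho_{k+1}=\rho_k$ if $k=1$ or $\|v^k\|\le\tau\|v^{k-1}\|$, and $\rho_{k+1}=\gamma\rho_k$ otherwise. The next statement recovers the conclusions about this method in [14, Corollary 6.5 and Theorems 6.11 and 6.18].

COROLLARY 5.2. *Suppose that the iterates $x^k$ converge along an infinite index set $K$ to a point $\bar x\in\mathbb R^n$ satisfying QN or RQN. Then $\bar x$ is feasible, $\{\mu^k\}_{k\in K}$ is bounded, and each accumulation point of $\{\mu^k\}_{k\in K}$ is a KKT multiplier at $\bar x$.*

*Proof.* Boundedness follows from Theorem 5.1. If $\rho_k\to\infty$, it implies $v^k\to0$ along $K$. Otherwise $\rho_k$ is eventually constant, and $v^k\to0$ by the update rule. Applying (2.1) to $y=\widetilde\mu^k/\rho_k-G(x^k)$, for which $\Pi(y)=\mu^k/\rho_k$, gives

$$G(x^k)+v^k=\Pi(-y)\in\mathbb L,\qquad\langle\mu^k,G(x^k)+v^k\rangle=0.$$

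Pass to the limit here and in (5.2) along any subsequence of $K$ on which $\mu^k$ converges. This yields feasibility, complementarity, and stationarity. ∎

## 6. Conclusions.

For continuously differentiable constraints, the error bound and the dual bounds of [14] both follow from inequality (3.1). To derive that inequality from quasinormality, it is enough to know that the Lorentz cone is self-dual and that its slices are balls. At feasible points, Theorem 4.3 identifies relaxed quasinormality with the local error bound. The question in [14] of whether the constant rank constraint qualification implies RQN for several blocks is therefore equivalent to asking whether it implies the error bound. We do not address that question here.
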